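\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\title{Necessary and sufficient conditions for duality attainment in the relaxations of the generalized moment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\QM}{QM}
\DeclareMathOperator{\relint}{relint}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
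\newcommand{\bP}{\mathbf{P}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dual}{\mathrm{D}}
\newcommand{\di}{\mathrm{d}}

\begin{document}
\maketitle

\begin{abstract}
A generalized moment problem (GMP) with polynomial data is approximated by a hierarchy of sum-of-squares (SOS) programs, whose optimal values need not be attained. Halaseh, Magron and Skomra proved attainment for moment data in the relative interior of the moment cone, when the support set $X$ has nonempty interior or is the zero set of a Gr\"obner basis of a real radical ideal. We consider arbitrary systems of polynomial equations and inequalities that include a ball constraint, and determine exactly when this conclusion holds. We first give a criterion at each order. We then prove that attainment holds at all large orders if and only if the constraints satisfy a local condition at each point of the complex projective closure of $X$. If the condition fails at one point, attainment fails at every large order. For irreducible varieties satisfying the condition, such as products of spheres, we also replace the relative interior assumption by a necessary and sufficient one. Finally, we give a single quadratic problem in three variables, with real radical ideal, whose SOS program is unattained at every order $t\ge3$.
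\end{abstract}

\section{Introduction, notation, and problem statement}

Let $p_1,\dots,p_s,g_1,\dots,g_\ell$ be nonzero polynomials in $\R[x]=\R[x_1,\dots,x_n]$, where $s=0$ is allowed. We call $(\p,\g)$ a \emph{description} of the set
\[
X=\{x\in\R^n\mid p_1(x)=\dots=p_s(x)=0,\ g_1(x)\ge0,\dots,g_\ell(x)\ge0\}.
\]
Our only standing assumption on it is the following.

\begin{assumption}\label{hyp:ball}
The set $X$ is nonempty, and $g_1=R-\|x\|^2$ for some $R>0$.
\end{assumption}

Write $\mathcal M_+(X)$ for the cone of finite nonnegative Borel measures on $X$. For $f,h_1,\dots,h_m\in\R[x]$ and $b\in\R^m$, the generalized moment problem (GMP) is
\begin{equation}\label{eq:gmp}\tag{GMP}
\inf\Big\{\int f\,\di\mu \;:\; \int h_i\,\di\mu=b_i\ (i=1,\dots,m),\ \mu\in\mathcal M_+(X)\Big\}.
\end{equation}
It is feasible when $b$ lies in the cone $K=\{(\int h_i\,\di\mu)_i\mid\mu\in\mathcal M_+(X)\}$. By an \emph{instance} we mean a triple $(f,h,b)$ with $h_1=1$, $b_1>0$ and $b\in K$. Its \emph{degree} is the largest degree among $f,h_1,\dots,h_m$. It is \emph{interior} if $b$ is in the relative interior $\relint(K)$. Polynomial optimization is the case $m=1$, $b_1=1$, which is always interior.

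Put $g_0=1$ and $t_j=\lceil\deg g_j/2\rceil$, and let $t_*$ be the largest of the numbers $t_j$ and $\lceil\deg p_l/2\rceil$. Let $\Sigma[x]_{2k}$ be the cone of sums of squares (SOS) of degree at most $2k$. For $t\ge t_*$, set
\[
\QM_{2t}(\g)=\sum_{j=0}^{\ell}g_j\,\Sigma[x]_{2(t-t_j)},\qquad
\langle\p\rangle_{2t}=\sum_{l=1}^s p_l\,\R[x]_{2t-\deg p_l},
\]
\[
Q_{2t}=\QM_{2t}(\g)+\langle\p\rangle_{2t},\qquad Q=\bigcup_t Q_{2t}.
\]
For an instance of degree at most $2t$, the SOS program of order $t$ in Lasserre's hierarchy \cite{Las01,Las08} is
\begin{equation}\label{eq:sos}\tag{SOS$_t$}
\dual_t=\sup\Big\{\sum_{i=1}^m b_i\lambda_i\;:\;f-\sum_{i=1}^m\lambda_ih_i\in Q_{2t},\ \lambda\in\R^m\Big\}.
\end{equation}
We say that the description has \emph{duality attainment at order $t$} if this supremum is attained for every interior instance of degree at most $2t$.

Halaseh, Magron and Skomra \cite[Theorem 1.3]{HMS} proved duality attainment at every order in two cases. In the first, $\ell=1$, the real zero set $V_\R(\p)$ lies in $\{g_1>0\}$, the ideal $(\p)$ is real radical, and $\p$ is a Gr\"obner basis of it for the graded lexicographic order. In the second, $s=0$ and $X$ has nonempty interior. The problem we solve is to find all descriptions with duality attainment.

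\subsection{Contributions}

Let $I=I(X)$ be the ideal of polynomials vanishing on $X$. For an ideal $\fa$ we write $\fa_k=\fa\cap\R[x]_k$. To an instance we attach the vector space
\[
U=\Span\{h_i-b_i/b_1\mid i=1,\dots,m\}.
\]
Our first result treats one order at a time.

\begin{theorem}\label{th:fixed}
For each $t\ge t_*$, the following are equivalent.
\begin{enumerate}[(a)]
\item The description has duality attainment at order $t$.
\item For all $0\le j\le\ell$ and $\phi,\psi\in\R[x]_{t-t_j}$ with $g_j\phi\in I$, we have $g_j\phi\psi\in Q_{2t}+\R\,g_j\phi^2$.
\item The program \eqref{eq:sos} is attained for every instance of degree at most $2t$ with $U\cap Q_{2t}\subseteq I$, whether or not it is interior.
\end{enumerate}
In particular, all three hold if $I_{2t}\subseteq Q_{2t}$.
\end{theorem}

This contains \cite[Theorem 1.3]{HMS}, since $I_{2t}=\langle\p\rangle_{2t}$ in its first case and $I=0$ in its second.

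Our main result replaces (b) by a geometric condition in which neither sums of squares nor the order appear. Let $S=\R[x_0,\dots,x_n]$; a \emph{form} is a homogeneous element of $S$. Let $P_l$ be the homogenization of $p_l$ in degree $\deg p_l$, and $G_j$ that of $g_j$ in the even degree $2t_j$. Write $(\bP)=(P_1,\dots,P_s)$. Let $J\subseteq S$ be the homogenization of $I$, and choose $\delta\ge1$ such that $J$ is generated in degrees at most $\delta$. The zero set $V\subseteq\PP^n(\C)$ of $J$ is the projective Zariski closure of $X$. For $\xi\in V$, put
\[
E(\xi)=\{j\in\{1,\dots,\ell\}\mid NG_j\in J\text{ for some form $N$ with }N(\xi)\ne0\}.
\]
Thus $j\in E(\xi)$ when $G_j$ vanishes on every component of $V$ through $\xi$. These are the inequalities that act as equations near $\xi$.

\begin{definition}\label{def:qual}
The description is \emph{projectively qualified} if the following hold at every $\xi\in V$.
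\begin{enumerate}
\item[(C1)] There is a form $H$ with $H(\xi)\ne0$ and $HJ\subseteq(\bP)+(G_j\mid j\in E(\xi))$.
\item[(C2)] If $\xi$ is real, there are forms $a_j$ of even degree with $a_j(\xi)>0$, for $j\in E(\xi)$, such that $\sum_{j\in E(\xi)}a_jG_j\in(\bP)$.
\end{enumerate}
\end{definition}

Condition (C1) says that the explicit and implicit equations generate the ideal of $V$ near $\xi$. Condition (C2) says that the implicit ones are positively dependent. It is vacuous when $E(\xi)$ is empty.

\begin{theorem}\label{th:main}
The following are equivalent.
\begin{enumerate}[(a)]
\item The description has duality attainment at all sufficiently large orders.
\item It has duality attainment at one order $t\ge\max\{t_*,\delta\}$.
\item It is projectively qualified.
\item We have $I_{2t}\subseteq Q_{2t}$ for all sufficiently large $t$.
\end{enumerate}
\end{theorem}

Our third result addresses the remaining assumption of \cite{HMS}, that $b\in\relint(K)$.

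\begin{theorem}\label{th:boundary}
Fix $h$ and $b\in K$ with $h_1=1$ and $b_1>0$. Let $\cT$ be the set of orders $t\ge t_*$, with $2t\ge\max_i\deg h_i$, at which \eqref{eq:sos} is attained for every $f\in\R[x]_{2t}$.
\begin{enumerate}[(i)]
\item The set $\cT$ is either finite or contains all large integers.
\item Suppose that $\ell=1$, $V_\R(\p)\subseteq\{g_1>0\}$, $I$ is prime, and the description is projectively qualified. Then $\cT$ is infinite if and only if one of the following holds.
\begin{enumerate}
\item[(B1)] $U\cap Q\subseteq I$.
\item[(B2)] There is a nonempty finite set $Z\subseteq X$, with vanishing ideal $I(Z)=(q_1,\dots,q_r)$, such that
\[
-(q_1^2+\dots+q_r^2)\in Q+U\quad\text{and}\quad I(Z)\subseteq U+I(Z)^2+I.
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

Condition (B1) holds for all interior data and for some boundary data. In (B2), the moment constraints confine the measure to $Z$ and also control all first derivatives along $X$ at the points of $Z$.

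\subsection{Related works and methodology}

\paragraph{Closedness of quadratic modules}
Attainment results for SOS programs go back to the closedness theorems of Powers and Scheiderer \cite[Proposition 2.6]{PS} and Marshall \cite[Theorem 3.1]{Mar}. For $m=1$, Marshall's theorem and its use by Baldi and Mourrain \cite{BM} give attainment once the radical of $Q\cap-Q$ has been added to the constraints, with the right degree bounds. The closest work to ours is \cite{HMS}, which treats the GMP. All these results give sufficient conditions. A ball constraint alone removes the duality gap \cite{JH,Tac}, but does not give attainment in \eqref{eq:sos}. Ideals that are not real radical are studied in \cite{Nie,HNY}, where the subject is finite convergence.

\paragraph{Badly behaved semidefinite systems}
Pataki \cite{Pat} characterized the semidefinite systems for which strong duality with attainment holds for every objective. Our Lemma \ref{le:closed} is a form of his criterion, and we prove its sufficiency part by the argument of \cite{PS,Mar}. Theorem \ref{th:fixed} follows from it quickly. The main work here is the passage from this test on a single semidefinite program to Theorems \ref{th:main} and \ref{th:boundary}, which concern the whole hierarchy.

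\paragraph{From local to global}
To prove Theorem \ref{th:main}, we glue the relations (C2) into one relation with positive coefficients. We then apply a Positivstellensatz with uniform denominators, of the kind found in \cite{Rez,PV,Sch12}. This gives certificates of the exact degree modulo $J^3$. The error is absorbed by an Archimedean argument in the spirit of \cite{Sch05,BSS}, and the ball constraint ensures that no degree is lost. The example in Proposition \ref{pr:example} uses a cubic degeneracy, as in Stengle's example \cite{Ste}, whose exact relaxation values were found by Henrion \cite{Hen}.

\subsection{Paper guide}
Section \ref{sec:examples} shows by examples why each feature of Definition \ref{def:qual} is needed. Theorems \ref{th:fixed}, \ref{th:main} and \ref{th:boundary} are proved in Sections \ref{sec:fixed}, \ref{sec:main} and \ref{sec:boundary}. Section \ref{sec:apps} gives applications, and Section \ref{sec:conclusion} lists what remains open. The appendices contain the Positivstellens\"atze we use and the proof of Proposition \ref{pr:example}.

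\section{Necessity of assumptions}\label{sec:examples}

Definition \ref{def:qual} involves points that do not belong to $X$. The examples below show that such points can decide attainment. They are not used in the proofs of the theorems.

\paragraph{Real points outside $X$}

\begin{example}
Let $n=2$, $s=0$, $c<1/2$, and
\[
g_1=2-\|x\|^2,\quad g_2=1-\|x\|^2,\quad g_3=-(x_1^2-c)\,g_2,\quad g_4=2x_1^2-1.
\]
For every such $c$, the set $X$ consists of the same two arcs of the unit circle. We have $J=(G_2)$ and $E(\xi)=\{2,3\}$ for all $\xi\in V$, so (C1) holds. The relation $a_2G_2+a_3G_3=0$ means that $a_2=(x_1^2-cx_0^2)a_3$. Hence (C2) holds everywhere if $c<0$, and fails at the point $(1:0:1)$, which is not in $X$, if $c\ge0$. By Theorem \ref{th:main}, duality attainment holds at all large orders for $c<0$, and fails at every order $t\ge2$ for $0\le c<1/2$.
\end{example}

\paragraph{Nonreal points at infinity}

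\begin{example}
Describe the orthogonal group $X=O(d)$, $d\ge2$, by the usual equations $Y^TY=\mathrm{Id}$ and a ball with $R>d$. Since $g_1>0$ on $X$, every $E(\xi)$ is empty. Put $u=(1,-\mathrm i,0,\dots,0)^T$. The point $\xi=(0:u\bar u^T)$ is a limit of complex rotations of the first two coordinates, so $\xi\in V$. The forms $P_l$ vanish at $(0:uv^T)$ for every nonzero $v\in\C^d$, because $u^Tu=0$. The entries of $YY^T-x_0^2\,\mathrm{Id}$ lie in $J$, and they do not all vanish there if $v^Tv\ne0$. Such $v$ exist arbitrarily near $\bar u$, so (C1) fails at $\xi$. Thus duality attainment fails at every large order, although the gradients of the $d(d+1)/2$ equations are independent on $X$.
\end{example}

\paragraph{Failure for a fixed instance}
When Theorem \ref{th:main} gives a failure of attainment, the instance may depend on the order. The next result shows that a defect at infinity can affect one fixed instance at all orders from $3$ on. It is proved in Appendix \ref{ap:example}.

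\begin{proposition}\label{pr:example}
In the variables $(x,y,z)$, let $f=x$, $m=1$, $b_1=1$, and
\begin{gather*}
p_1=z-x^2,\qquad p_2=xy-1,\\
g_1=25-x^2-y^2-z^2,\qquad g_2=-z^2+5xz+yz-9z+6x-2.
\end{gather*}
Then $(p_1,p_2)=I$, so this ideal is real radical. For every $t\ge3$,
\[
\dual_t=1-\frac1{\kappa^2-1},\qquad\text{where }\kappa=(4+2\sqrt2)(t-1)+3,
\]
and this value is not attained.
\end{proposition}

\section{Duality attainment at a fixed order}\label{sec:fixed}

For subspaces $F,F'$ of $\R[x]$, let $F\cdot F'$ be the span of all products. A \emph{graded basis} of an ideal $\fb$ is a finite family $q_1,\dots,q_r$ such that, for every $k$, the space $\fb_k$ is spanned by the products $x^\alpha q_i$ of degree at most $k$. One is obtained by dehomogenizing homogeneous generators of the homogenized ideal $\fb^h$. If $t\ge\max_i\deg q_i$, splitting monomials into two factors gives
\begin{equation}\label{eq:split}
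\fb_{2t}=\fb_t\cdot\R[x]_t,\qquad \big((\fb^h)^2\big)_{2t}\big|_{x_0=1}=\fb_t\cdot\fb_t.
\end{equation}
For a homogeneous ideal, a subscript denotes the graded piece of that degree.

Fix $h$ and $b$, and consider orders $t\ge t_*$ with $U\subseteq\R[x]_{2t}$. Put
\[
C_{2t}=Q_{2t}+U,\qquad C=Q+U,\qquad
N_{j,t}=\{\phi\in\R[x]_{t-t_j}\mid -g_j\phi^2\in C_{2t}\}.
\]
Each $N_{j,t}$ is a vector space, since $-(\phi+\psi)^2=(\phi-\psi)^2-2\phi^2-2\psi^2$. Every element of $C$ has nonnegative integral against a feasible measure of \eqref{eq:gmp}.

We begin with the consequences of the ball constraint. The first is standard; compare \cite{JH}.

\begin{lemma}\label{le:ball}
\begin{enumerate}[(i)]
\item The constant $1$ is an interior point of $Q_{2t}$ in $\R[x]_{2t}$.
\item The set $\fa=\{\phi\mid-\phi^2\in C\}=\bigcup_tN_{0,t}$ is an ideal.
\item If an ideal $\fb$ has a graded basis contained in $N_{0,t}$, then $\fb_t\subseteq N_{0,t}$ and $\fb_t\cdot\fb_t\subseteq C_{2t}$. In particular, for every ideal $\fb\subseteq\fa$ this holds for all large $t$.
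\end{enumerate}
\end{lemma}

\begin{proof}
We have $Rx^{2\alpha}-x_i^2x^{2\alpha}=x^{2\alpha}(g_1+\sum_{i'\ne i}x_{i'}^2)$. By induction, $R^{|\alpha|}-x^{2\alpha}\in\QM_{2k}(g_1)$ for $|\alpha|\le k$, where $\QM_0(g_1)=\R_{\ge0}$. Also, $x^{2\alpha}+x^{2\beta}\pm2x^{\alpha+\beta}$ is a square. So for each $\theta\in\R[x]_{2k}$ there is $c>0$ with $c+\theta\in\QM_{2k}(g_1)$. Taking $k=t$ gives (i).

Let $\phi\in N_{0,t}$ be nonzero, let $k=t-\deg\phi$, and let $\psi\in\R[x]_k$. Choose $c>0$ with $c-\psi^2\in\QM_{2k}(g_1)$. Then
\[
-(\phi\psi)^2=\phi^2(c-\psi^2)-c\phi^2\in C_{2t},
\]
so $\phi\psi\in N_{0,t}$. The spaces $N_{0,t}$ increase with $t$, so this gives (ii), and also the inclusion $\fb_t\subseteq N_{0,t}$ in (iii). Finally, $4\phi\psi=(\phi+\psi)^2-(\phi-\psi)^2\in C_{2t}$ for $\phi,\psi\in N_{0,t}$.
\end{proof}

\begin{lemma}\label{le:attain}
The program \eqref{eq:sos} is attained for every $f\in\R[x]_{2t}$ if and only if $C_{2t}$ is closed.
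\end{lemma}

\begin{proof}
We have $\sum_i\lambda_ih_i=\gamma+\sum_{i\ge2}\lambda_i(h_i-b_i/b_1)$ with $\gamma=b^T\lambda/b_1$, and $(\gamma,\lambda_2,\dots,\lambda_m)$ are linear coordinates on $\R^m$. So \eqref{eq:sos} is the problem
\[
\sup\{b_1\gamma\mid f-\gamma\in C_{2t}\}.
\]
It is feasible by Lemma \ref{le:ball}(i), and bounded because $b\in K$. Hence it is attained if $C_{2t}$ is closed.

Conversely, let $f\in\overline{C_{2t}}\setminus C_{2t}$. Since $1$ is interior to $C_{2t}$, every $\gamma<0$ is feasible. No $\gamma\ge0$ is feasible, since this would give $f\in C_{2t}$. So the supremum is $0$ and is not attained.
\end{proof}

\begin{lemma}\label{le:closed}
The closure of $C_{2t}$ contains the spaces $g_jN_{j,t}\cdot\R[x]_{t-t_j}$, $0\le j\le\ell$. The cone $C_{2t}$ is closed if and only if it contains them itself.
\end{lemma}

\begin{proof}
For $\phi\in N_{j,t}$, $\psi\in\R[x]_{t-t_j}$ and $\varepsilon>0$,
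\[
2g_j\phi\psi+\varepsilon g_j\psi^2=\varepsilon^{-1}g_j(\phi+\varepsilon\psi)^2-\varepsilon^{-1}g_j\phi^2\in C_{2t}.
\]
Letting $\varepsilon\to0$ proves the first claim and the ``only if'' part.

Suppose now that these spaces lie in $C_{2t}$. They then lie in the vector space $W=C_{2t}\cap-C_{2t}$, as does $U+\langle\p\rangle_{2t}$. Choose complements $\R[x]_{t-t_j}=N_{j,t}\oplus F_j$. For $\phi\in N_{j,t}$ and $\psi\in F_j$, we have $g_j(\phi+\psi)^2\in g_j\psi^2+W$. Let $v_j$ be a vector listing a basis of $F_j$. It follows that $C_{2t}/W$ is the image of the cone of tuples of positive semidefinite matrices under the linear map
\[
(Y_0,\dots,Y_\ell)\longmapsto\sum_jg_j\,v_j^TY_jv_j+W.
\]
Suppose such a tuple is mapped to zero. Decomposing the $Y_j$ into matrices of rank one gives $\sum_{i,j}g_j\psi_{ij}^2\in W$ with $\psi_{ij}\in F_j$. Then each $-g_j\psi_{ij}^2$ is in $C_{2t}$, so $\psi_{ij}\in N_{j,t}\cap F_j=\{0\}$, and the tuple is zero. A closed convex cone that meets the kernel of a linear map only at the origin has closed image. Hence $C_{2t}/W$ is closed, and so is $C_{2t}$.
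\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
(a)$\Rightarrow$(b). Take $h=(1,g_j\phi^2)$ and $b=(1,0)$. Since $g_j\phi^2$ vanishes on $X$, we have $K=\R_{\ge0}\times\{0\}$ and $b\in\relint(K)$. By Lemma \ref{le:attain}, the cone $C_{2t}=Q_{2t}+\R g_j\phi^2$ is closed. As $\phi\in N_{j,t}$, Lemma \ref{le:closed} gives (b).

(b)$\Rightarrow$(c). Let $\phi\in N_{j,t}$. Then $g_j\phi^2+q\in U$ for some $q\in Q_{2t}$. This sum lies in $U\cap Q_{2t}\subseteq I$, and both terms are nonnegative on $X$. So $g_j\phi\in I$. By (b), for all $\psi\in\R[x]_{t-t_j}$,
\[
g_j\phi\psi\in Q_{2t}+\R g_j\phi^2\subseteq C_{2t}.
\]
Lemmas \ref{le:closed} and \ref{le:attain} give attainment.

(c)$\Rightarrow$(a). Let $b\in\relint(K)$ and $u\in U\cap Q_{2t}$. Write $u=\sum_i\lambda_ih_i$ with $b^T\lambda=0$. Since $u\ge0$ on $X$, the linear function $\lambda$ is nonnegative on $K$. It vanishes at a relative interior point, hence on all of $K$. As $h(X)\subseteq K$, we get $u\in I$. So (c) applies.

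Finally, $I_{2t}\subseteq Q_{2t}$ implies (b), because $g_j\phi\psi\in I_{2t}$.
\end{proof}

\section{Duality attainment at large orders}\label{sec:main}

Let $Q^h_{2t}\subseteq S_{2t}$ be the homogenization of $Q_{2t}$ in degree $2t$. Its elements are the forms $\sum_{j\ge0}G_j\sigma_j+\pi$, where $G_0=1$, each $\sigma_j$ is an SOS form of degree $2(t-t_j)$, and $\pi\in(\bP)_{2t}$. We write $\rho=x_0^2+\dots+x_n^2$.

\subsection{Necessity of projective qualification}

\begin{proposition}\label{pr:nec}
If duality attainment holds at an order $t\ge\max\{t_*,\delta\}$, then the description is projectively qualified.
\end{proposition}

\begin{proof}
By \eqref{eq:split} and Theorem \ref{th:fixed}(b) with $j=0$, we have $J_{2t}\subseteq Q^h_{2t}+J^2$. So each $F\in J_{2t}$ can be written as
\begin{equation}\label{eq:rep}
F=\sum_{i,j}G_j\phi_{ij}^2+\pi+\theta,\qquad\pi\in(\bP),\quad\theta\in J^2,
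\end{equation}
with forms $\phi_{ij}$. On $\{1\}\times X$, the terms $G_j\phi_{ij}^2$ are nonnegative and sum to zero. Hence $G_j\phi_{ij}\in J$ for all $i,j$.

Fix $\xi\in V$, and dehomogenize with respect to a coordinate that is nonzero at $\xi$. Let $(\cO,\fm)$ be the localization of the real polynomial ring of this chart at the ideal of polynomials vanishing at $\xi$. Put $M=J\cO\subseteq\fm$. The ideal $M$ is generated by $J_{2t}$. It contains the $P_l$, and the $G_j$ with $j\in E(\xi)$.

Consider \eqref{eq:rep} modulo $\fm M$. The term $\theta$ lies in $\fm M$. If $\phi_{ij}(\xi)=0$, then $\phi_{ij}\cdot G_j\phi_{ij}\in\fm M$. This includes all terms with $j=0$, since $\phi_{i0}\in J$. If $\phi_{ij}(\xi)\ne0$, then $j\in E(\xi)$. Therefore
\begin{equation}\label{eq:fibre}
F\in\sum_{j\in E(\xi)}G_j\sum_i\phi_{ij}^2+(\bP)\cO+\fm M.
\end{equation}
By Nakayama's lemma, the $P_l$ and the $G_j$ with $j\in E(\xi)$ generate $M$. Clearing denominators for finitely many generators of $J$ and homogenizing gives (C1).

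Now let $\xi$ be real. Then $\cO/\fm=\R$, so $J_{2t}$ maps onto $M/\fm M$. Choose $F\in J_{2t}$ congruent to $-\sum_{j\in E(\xi)}G_j$. By \eqref{eq:fibre}, there are real numbers $c_j\ge0$ with
\[
\sum_{j\in E(\xi)}(1+c_j)G_j\in(\bP)\cO+\fm M=(\bP)\cO+\sum_{j\in E(\xi)}\fm G_j.
\]
Hence $\sum_{j\in E(\xi)}a_jG_j\in(\bP)\cO$ for some $a_j\in\cO$ with $a_j(\xi)=1+c_j>0$. Multiply by the square of a common denominator, and homogenize in a large even degree. Since the $G_j$ have even degrees, this gives (C2).
\end{proof}

\subsection{Sufficiency of projective qualification}

In this subsection the description is projectively qualified. We assume $I\ne0$, since otherwise $I_{2t}\subseteq Q_{2t}$ is trivial.

Choose $d\ge t_*$ so that each ideal $(J:G_j)$, $1\le j\le\ell$, is generated in degrees at most $d-t_j$. Let $\Gamma_1,\dots,\Gamma_r$ list the forms $G_jN^2$, where $1\le j\le\ell$ and $N$ runs through a basis of $(J:G_j)_{d-t_j}$. Then $\Gamma_k\in J\cap Q^h_{2d}$. For $\xi\in V$ and $j\in E(\xi)$, one of these forms is
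\begin{equation}\label{eq:unit}
\Gamma_{k(j)}=G_jN_j^2\qquad\text{with }N_j(\xi)\ne0.
\end{equation}

\begin{lemma}\label{le:glue}
There are forms $c_1,\dots,c_r$ of one even degree, all positive at every real point of $V$, such that $\sum_kc_k\Gamma_k\in(\bP)$.
\end{lemma}

\begin{proof}
All coefficients below have even degree. We multiply relations, or their homogeneous components, by powers of $\rho$ whenever degrees must agree. This does not change signs at real points.

Fix a real point $\xi\in V$. By (C1), there are forms $e_j$ with
\[
H^2\sum_k\Gamma_k+\sum_{j\in E(\xi)}e_jG_j\in(\bP).
\]
After adding a large multiple of the relation (C2), we may assume that $e_j(\xi)>0$ for all $j\in E(\xi)$. Multiply by $\prod_{j\in E(\xi)}N_j^2$, with $N_j$ as in \eqref{eq:unit}. The term $e_jG_j$ becomes a multiple of $\Gamma_{k(j)}$ whose coefficient is positive at $\xi$. We obtain a relation $\sum_kc_k^{\xi}\Gamma_k\in(\bP)$ with $c^\xi_k(\xi)>0$ for every $k$.

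The set $V(\R)$ of real points of $V$ is compact. So there are finitely many such relations $c^{(\nu)}$, of a common degree, for which the open sets $\{c^{(\nu)}_1>0,\dots,c^{(\nu)}_r>0\}$ cover $V(\R)$. View forms of even degree as functions on $V(\R)$ by evaluating them at unit vectors. If $(\chi_\nu)$ is a continuous partition of unity subordinate to this cover, then $\sum_\nu\chi_\nu c_k^{(\nu)}>0$ on $V(\R)$ for each $k$. The functions given by forms of even degree form a unital algebra that separates points. By the Stone--Weierstrass theorem, we may replace the $\chi_\nu$ by such forms, of a common degree, and keep these strict inequalities. Take $c_k=\sum_\nu\chi_\nu c_k^{(\nu)}$.
\end{proof}

\begin{lemma}\label{le:cube}
We have $J_{2t}\subseteq Q^h_{2t}+(J^3)_{2t}$ for all large $t$.
\end{lemma}

\begin{proof}
Put $T_{2t}=Q^h_{2t}+(J^3)_{2t}$ and $W_{2t}=T_{2t}\cap-T_{2t}$. The family of cones $T_{2t}$ is stable under multiplication by squares of forms, and every form of even degree is a difference of SOS forms. Hence $S_{2e}W_{2t}\subseteq W_{2t+2e}$ for all $e\ge0$.

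Let $c_k$ be the forms of Lemma \ref{le:glue}, say of degree $2e$. Choose $\varepsilon>0$ such that all $c_k-\varepsilon\rho^e$ are positive on $V(\R)$. By Lemma \ref{le:proj}, applied to the ideal $J^3$, there are an integer $a\ge e$ and SOS forms $\sigma_k$ of degree $2a$ with $\rho^{a-e}c_k\in\varepsilon\rho^a+\sigma_k+J^3$. Thus
\[
\sum_k(\varepsilon\rho^a+\sigma_k)\Gamma_k\in(\bP)+J^3.
\]
Each $\rho^a-x_i^{2a}$ is SOS, and each $\Gamma_k$ is in $Q^h_{2d}$. Solving the last relation for $-\varepsilon x_i^{2a}\Gamma_k$ shows that $x_i^{2a}\Gamma_k\in W_{2a+2d}$ for all $i$ and $k$. Consequently the homogeneous ideal
\[
L=(\bP)+J^3+(x_i^{2a}\Gamma_k\mid 0\le i\le n,\ 1\le k\le r)
\]
satisfies $L_{2t}\subseteq W_{2t}$ for all $t\ge t_*$.

We claim that $(L:J)$ has no zero $\xi\in\PP^n(\C)$. For $\xi\notin V$, this follows from $J^2\subseteq(L:J)$. For $\xi\in V$, choose $i$ with $\xi_i\ne0$. By (C1) and \eqref{eq:unit}, the form $x_i^{2a}H\prod_{j\in E(\xi)}N_j^2$ lies in $(L:J)$, and it does not vanish at $\xi$. This proves the claim.

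By the Nullstellensatz, $(L:J)$ contains all forms of large degree. Since $J$ is finitely generated, $J_{2t}\subseteq L_{2t}\subseteq T_{2t}$ for all large $t$.
\end{proof}

\begin{proposition}\label{pr:suff}
We have $I_{2t}\subseteq Q_{2t}$ for all large $t$.
\end{proposition}

\begin{proof}
Let $(q_i)$ be a graded basis of $I$, and put $\omega=\sum_iq_i^2$. Lemma \ref{le:cube} gives $I\subseteq Q+I^3$. So $\theta-\omega\in Q$ for some $\theta\in I^3$. Write $\theta$ as a combination of the products $q_iq_{i'}$ with coefficients in $I$, and polarize. This gives a finite sum
\[
\theta=\sum_\nu a_\nu v_\nu^2,\qquad a_\nu\in I,\quad v_\nu\in\Span_\R\{q_i\}.
\]
Choose $\varepsilon>0$ so small that $\omega/2-\varepsilon\sum_\nu v_\nu^2$ is SOS. Each polynomial $\varepsilon-a_\nu$ is positive on $X$, so it lies in $Q$ by Theorem \ref{th:putinar}. Therefore
\[
-\frac\omega2=(\theta-\omega)+\sum_\nu(\varepsilon-a_\nu)v_\nu^2+\Big(\frac\omega2-\varepsilon\sum_\nu v_\nu^2\Big)\in Q.
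\]
It follows that $-q_i^2\in Q$ for each $i$. Lemma \ref{le:ball}(iii), with $U=\{0\}$, gives $I_t\cdot I_t\subseteq Q_{2t}$ for all large $t$. Since $J^3\subseteq J^2$, Lemma \ref{le:cube} and \eqref{eq:split} give
\[
I_{2t}\subseteq Q_{2t}+I_t\cdot I_t=Q_{2t}
\]
for all large $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The implication (a)$\Rightarrow$(b) is trivial. Proposition \ref{pr:nec} gives (b)$\Rightarrow$(c), Proposition \ref{pr:suff} gives (c)$\Rightarrow$(d), and Theorem \ref{th:fixed} gives (d)$\Rightarrow$(a).
\end{proof}

\section{Duality attainment for boundary data}\label{sec:boundary}

Fix $h$ and $b\in K$, and keep the notation of Section \ref{sec:fixed}. By Lemma \ref{le:attain}, $\cT$ is the set of orders at which $C_{2t}$ is closed. The ideal $\fa=\{\phi\mid-\phi^2\in C\}$ contains the $p_l$. It is proper, since \eqref{eq:gmp} has a nonzero feasible measure.

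\begin{lemma}\label{le:face}
Suppose that $\cT$ is infinite.
\begin{enumerate}[(i)]
\item If $q=\sum_{i,j}g_j\phi_{ij}^2+\pi$ with $\pi\in(\p)$, and $-q\in C$, then $g_j\phi_{ij}\in\fa$ for all $i,j$. In particular, $Q\cap-C\subseteq\fa$.
\item We have $\fa_{2t}\subseteq C_{2t}$ for all large $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each $-g_j\phi_{ij}^2$ lies in $C$, so $\phi_{ij}\in N_{j,t}$ for large $t$. Apply Lemma \ref{le:closed} at a large order $t\in\cT$, with the multiplier $\psi=-g_j\phi_{ij}$. It gives $-(g_j\phi_{ij})^2\in C$.

(ii) For large $t\in\cT$, Lemma \ref{le:ball}(iii), Lemma \ref{le:closed} and \eqref{eq:split} give $\fa_{2t}=\fa_t\cdot\R[x]_t\subseteq C_{2t}$. We show that, for large $t$, the inclusion $\fa_{2t}\subseteq C_{2t}$ passes from $t$ to $t+1$. We may assume that $U\subseteq\R[x]_{2t-2}$ and $\fa_{2t+2}=\fa_{2t}\cdot\R[x]_2$.

Let $a\in\fa_{2t}$, and write $a=q+u$ with $q\in Q_{2t}$ and $u\in U$. Then $-q=u-a\in C$. So $q\in\fa$ by (i), and hence $u\in\fa$. For $v\in\R[x]_1$ we get
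\[
v^2a=v^2q+v^2u\in Q_{2t+2}+\fa_{2t}\subseteq C_{2t+2}.
\]
The squares $v^2$ span $\R[x]_2$, so every element of $\fa_{2t+2}$ is a sum of such products $v^2a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:boundary}]
(i) Suppose that $\cT$ is infinite. By Lemma \ref{le:face}(i), we have $g_jN_{j,t}\subseteq\fa$ for all $j$ and $t$. By Lemma \ref{le:face}(ii), it follows that $g_jN_{j,t}\cdot\R[x]_{t-t_j}\subseteq\fa_{2t}\subseteq C_{2t}$ for all large $t$. These cones are closed by Lemma \ref{le:closed}.

(ii) By Theorem \ref{th:main}, $I_{2t}\subseteq Q_{2t}$ for all large $t$. In particular $I\subseteq\fa$. If (B1) holds, then $\cT$ is infinite by Theorem \ref{th:fixed}(c).

Suppose that (B2) holds, and put $\fb=I(Z)$. Then $\fb\subseteq\fa$, so $\fb_t\cdot\fb_t\subseteq C_{2t}$ for large $t$. The homogeneous ideal $B=(\fb^h)^2+J$ has no projective zero with $x_0=0$. The finitely generated graded module $(B:x_0^\infty)/B$ is annihilated by $B$ and by a power of $x_0$, hence by all forms of large degree. It therefore vanishes in large degrees. Homogenizations of elements of $\fb^2+I$ lie in $(B:x_0^\infty)$. So for large $t$, by \eqref{eq:split},
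\[
(\fb^2+I)_{2t}=\fb_t\cdot\fb_t+I_{2t}\subseteq C_{2t}.
\]
The second condition of (B2) now gives $\fb_{2t}\subseteq C_{2t}$. Thus $C_{2t}$ is the preimage of its image under the evaluation map $\R[x]_{2t}\to\R^Z$. For large $t$, squares of interpolating polynomials show that the image of $Q_{2t}$ is $\R_{\ge0}^Z$. The image of $C_{2t}$ is then polyhedral, so $C_{2t}$ is closed.

Conversely, suppose that $\cT$ is infinite. By Lemma \ref{le:face}(ii), $\fa\subseteq C\cap-C$. By Lemma \ref{le:face}(i), if $\sum_i\phi_i^2\in\fa$ then all $\phi_i\in\fa$; that is, $\fa$ is a real ideal. The real Nullstellensatz \cite[Theorem 4.1.4]{BCR} states that such an ideal is the vanishing ideal of its real zero set. So $\fa=I(Z)$, where $Z=V_\R(\fa)$ is a nonempty subset of $V_\R(\p)=X$.

Since $g_1>0$ on $Z$, the relation $g_1\phi\in\fa$ implies $\phi\in\fa$. Lemma \ref{le:face}(i) therefore gives
\begin{equation}\label{eq:sq}
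Q\cap-C\subseteq\fa^2+I.
\end{equation}
If $\fa=I$, this yields (B1), because $U\subseteq-C$.

Assume that $\fa\ne I$. Each $a\in\fa$ can be written as $q+u$ with $q\in Q\cap-C$ and $u\in U$. By \eqref{eq:sq}, $\fa\subseteq U+\fa^2+I$. So the module $\fa/(\fa^2+I)$ has finite dimension over $\R$, and hence finite support. Suppose that some $z\in Z$ lies outside this support. In the local ring of $\R[x]/I$ at $z$, the ideal generated by $\fa$ is proper and equal to its square. It is zero by Nakayama's lemma. As $\R[x]/I$ is a domain, this forces $\fa=I$, a contradiction. Hence $Z$ is finite. The first condition of (B2) holds by the definition of $\fa$, and we have just proved the second.
\end{proof}

\section{Applications of main results}\label{sec:apps}

\subsection{Equations together with inequalities}

\begin{corollary}
If $\p$ is a graded basis of $I$, then duality attainment holds at every order $t\ge t_*$, for any number of inequalities.
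\end{corollary}

\begin{proof}
We have $I_{2t}=\langle\p\rangle_{2t}$, so Theorem \ref{th:fixed} applies.
\end{proof}

This covers polytopes whose affine hull is given by linear equations. It also covers subsets of a product of spheres that have nonempty interior in that product, since the sphere equations are a Gr\"obner basis of its vanishing ideal \cite[Appendix A.3]{HMS}. If $X$ is any set described by inequalities inside such a product and has nonempty interior there, it has the same vanishing ideal, because the product is a connected analytic manifold. Here and below the spheres have positive dimension.

\subsection{A Jacobian test}

\begin{corollary}\label{co:jac}
Suppose that $V$ is smooth and irreducible of codimension $c$, and that no $g_j$ vanishes identically on $X$. Then duality attainment holds at all large orders if and only if the Jacobian matrix of $P_1,\dots,P_s$ has rank $c$ at every point of $V$.
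\end{corollary}

\begin{proof}
The ideal $J$ is prime and contains no $G_j$, so every $E(\xi)$ is empty. By the Jacobian criterion, elements of the ideal of a smooth variety of codimension $c$ generate it near a point exactly when their differentials have rank $c$ there. Apply Theorem \ref{th:main}.
\end{proof}

\begin{example}
Describe the unit circle in the plane $x_3=0$ of $\R^3$ by a ball with $R=2$ and the six equations $\alpha\beta=0$, where
\[
\alpha\in\{x_3,\ 1-x_1^2-x_2^2\},\qquad\beta\in\{x_1,\ x_2,\ (1+x_3^2)^2\}.
\]
The ideal $(\p)$ is not even radical: it has double points at $(0,0,\pm\mathrm i)$. At each point of $V$, one of $x_1,x_2$ is nonzero, so the Jacobian has rank $2$. Hence duality attainment holds at all large orders.
\end{example}

\subsection{Product of spheres}

A product of spheres, with its usual equations and a large ball, satisfies the assumptions of Theorem \ref{th:boundary}(ii). The ball does not change $Q_{2t}$, since $g_1$ is a positive constant plus the sum of the equations. So the theorem describes all moment data on such a product for which attainment holds for every objective at all large orders. Each of the possible behaviors occurs for boundary data.

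\begin{example}
Let $X$ be the unit sphere in $\R^4$, with $R=2$, and let $e=(0,0,0,1)$.
\begin{enumerate}[(i)]
\item Let $h=(1,M)$ and $b=(1,0)$, where $M(x_1,x_2,x_3)$ is the Motzkin form, which is nonnegative but not SOS. If $M\in Q$, then $M$ is SOS on the sphere. Near $e$, the variables $x_1,x_2,x_3$ are analytic coordinates, and comparing terms of lowest order would make $M$ a sum of squares of forms. So $U\cap Q=\{0\}$. By Theorem \ref{th:fixed}(c), \eqref{eq:sos} is attained for every objective at every order $t\ge3$, although $b\notin\relint(K)$.
\item Let $h=(1,x_1,\dots,x_4)$ and $b=(1,e)$. On $X$ we have $\|x-e\|^2=2-2x_4$, and $2-2x_4\in U$. Thus (B1) fails, while (B2) holds with $Z=\{e\}$.
\item Let $h=(1,x_4)$ and $b=(1,1)$. The only feasible measure is again the Dirac measure at $e$, and (B1) fails as before. The first condition of (B2) would force $e\in Z$. Then every element of $U+I(Z)^2+I$ has zero derivative along $X$ at $e$, which is not true of $I(Z)$. So at every large order, some objective has no optimal certificate.
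\end{enumerate}
\end{example}

\section{Conclusion and perspectives}\label{sec:conclusion}

For descriptions with a ball constraint, duality attainment at large orders is decided by a local condition on the projective closure of $X$. The real radical, Gr\"obner basis and nonempty interior assumptions of \cite{HMS} are particular ways to ensure this condition.

Three questions remain. First, the order beyond which attainment fails for an unqualified description is explicit, but we give no bound on the order beyond which it holds for a qualified one. Second, the dichotomy of Theorem \ref{th:boundary}(i) is general, whereas the classification in part (ii) is restricted to irreducible varieties. Third, our criteria concern all objectives at once. It would be of interest to determine which descriptions admit a single instance that fails at infinitely many orders, as in Proposition \ref{pr:example}.

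\appendix

\section{Positivstellens\"atze}\label{ap:pos}

We use Putinar's theorem in the following form, where an equation is read as two inequalities.

\begin{theorem}[\cite{Put}]\label{th:putinar}
If the quadratic module generated by finitely many polynomials contains $R-\|x\|^2$ for some $R>0$, then it contains every polynomial that is positive on the set where all the generators are nonnegative.
\end{theorem}

The next lemma is a known type of consequence \cite{Rez,PV,Sch12}. We include the proof because we need it for an ideal that is not radical.

\begin{lemma}\label{le:proj}
Let $B\subseteq S$ be a homogeneous ideal, and let $c$ be a form of even degree that is positive at every real projective zero of $B$. Then for all large $a$, the form $\rho^ac$ is the sum of an SOS form and a form in $B$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{th:putinar} in $\R^{n+1}$ to the equations given by $1-\rho$ and generators of $B$. On the unit sphere we obtain $c=\sum_i\phi_i^2+\beta$, with $\phi_i\in S$ and $\beta\in B$. Average this identity over $x\mapsto-x$. Then $\phi_i^2$ is replaced by the sum of the squares of the even and odd parts of $\phi_i$, and $\beta$ by its even part.

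Fix a large integer $e$, and multiply homogeneous components by powers of $\rho$. This turns the even parts into forms $\phi_i'$ of degree $2e$, the odd parts into forms $\phi_i''$ of degree $2e-1$, and the even part of $\beta$ into a form $\beta'\in B$ of degree $4e$. The values on the sphere do not change. The forms
\[
\rho^{2e-\deg c/2}\,c\qquad\text{and}\qquad\sum_i\big((\phi_i')^2+\rho\,(\phi_i'')^2\big)+\beta'
\]
have the same degree and agree on the sphere, so they are equal. Further multiplication by $\rho$ preserves such a representation.
\end{proof}

\section{Proof of Proposition \ref{pr:example}}\label{ap:example}

The equations define the curve $\{(x,x^{-1},x^2)\mid x\ne0\}$, and $\R[x,y,z]/(p_1,p_2)=\R[x,x^{-1}]$. On this curve, $g_2$ restricts to
\[
g(x)=(x-1)^3(2-x),
\]
and $g_1>0$ for $0.9\le x\le2$. So $X$ is the arc $1\le x\le2$, and $I=(p_1,p_2)$. The restrictions of the polynomials of degree at most $d$ are exactly the Laurent polynomials with exponents in $[-d,2d]$. Among monomials of degree at most $d$, only $y^d$ restricts to $x^{-d}$.

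Fix $t\ge3$. Put $k=t-1$, so that $\kappa=2\sqrt2\,k+4k+3$, and put $\varepsilon=1/(\kappa^2-1)$.

\paragraph{Step 1: a certificate on the curve}
Consider
\[
\Phi(w)=(1+\mathrm i\sqrt2\,w)^{2k}(1+\mathrm iw)^{4k+3}(1-\mathrm i\kappa w).
\]
Its linear term vanishes by the choice of $\kappa$. Hence $\Phi(w)=\alpha(w^2)+\mathrm iw^3\beta(w^2)$, with real polynomials $\alpha,\beta$ of degrees at most $3k+2$ and $3k$. Taking the squared modulus, with $v=w^2$, gives
\[
\alpha(v)^2+v^3\beta(v)^2=(1+2v)^{2k}(1+v)^{4k+3}(1+\kappa^2v).
\]
Substitute $x=(1+2v)/(1+v)$. Then $x-1=v/(1+v)$, $2-x=1/(1+v)$, and $x-1+\varepsilon=\varepsilon(1+\kappa^2v)/(1+v)$. So
\[
A(x)=\frac{\sqrt\varepsilon\,\alpha(v)}{(1+v)^{3k+2}},\qquad B(x)=\frac{\sqrt\varepsilon\,\beta(v)}{(1+v)^{3k}}
\]
are polynomials in $x$ of degrees at most $3k+2$ and $3k$, and
\begin{equation}\label{eq:pell}
x^{2k}(x-1+\varepsilon)=A^2+gB^2.
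\end{equation}

\paragraph{Step 2: the zeros of $A$ and $B$}
As $w$ runs from $0$ to $+\infty$, a continuous argument of $\Phi(w)$ starts at $0$ and tends to $(6k+2)\pi/2$. The first times at which it reaches $j\pi/2$, for $j=1,\dots,6k+1$, increase with $j$. They give points
\[
1<\zeta_1<\dots<\zeta_{6k+1}<2,
\]
with $A(\zeta_j)=0$ for odd $j$ and $B(\zeta_j)=0$ for even $j$. The polynomial $B$ is nonzero, since the argument is not constant. It has $3k$ zeros in $(1,2)$, so $B(0)\ne0$.

Next let $\eta=2/\kappa$. Then
\[
2\alpha(-\eta^2)=\Phi(\mathrm i\eta)+\Phi(-\mathrm i\eta)
=3(1-\sqrt2\eta)^{2k}(1-\eta)^{4k+3}-(1+\sqrt2\eta)^{2k}(1+\eta)^{4k+3}.
\]
The first product is less than $3$. The second is at least $1+\kappa\eta=3$, by Bernoulli's inequality. So $\alpha(-\eta^2)<0<\alpha(0)$. Since $\kappa>16$, this gives a further zero $\zeta_0\in(0.9,1)$ of $A$.

\paragraph{Step 3: every $\lambda<1-\varepsilon$ is feasible}
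The Laurent polynomials $A/x^k$ and $B/x^k$ are restrictions of polynomials of degrees at most $t$ and $t-1$. So \eqref{eq:pell} gives $x-1+\varepsilon\in Q_{2t}+I_{2t}$.

Put $q=yz-x=yp_1+xp_2$. The rules $x^2\to z$, $xy\to1$ and $yz\to x$ lower the degree. They reduce every monomial to one of the monomials $y^a$, $z^a$, $xz^a$, which are linearly independent on the curve. Thus $p_1,p_2,q$ is a graded basis of $I$. The negatives of their squares lie in $\langle\p\rangle_6\subseteq Q_{2t}$. By Lemma \ref{le:ball}(iii), Lemma \ref{le:closed} and \eqref{eq:split}, we get $I_{2t}\subseteq\overline{Q_{2t}}$. Hence $x-1+\varepsilon\in\overline{Q_{2t}}$. By Lemma \ref{le:ball}(i), $x-\lambda\in Q_{2t}$ for every $\lambda<1-\varepsilon$.

\paragraph{Step 4: no $\lambda\ge1-\varepsilon$ is feasible}
Suppose that $\lambda\ge1-\varepsilon$ and
\begin{equation}\label{eq:cert}
x-\lambda=\sigma_0+\sigma_1g_1+\sigma_2g_2+\pi,
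\end{equation}
where the $\sigma_j$ are SOS, $\deg\sigma_0\le2t$, $\deg\sigma_1,\deg\sigma_2\le2k$, and $\pi\in\langle\p\rangle_{2t}$. Put $\tau(x)=x^{2k}\sigma_2(x,x^{-1},x^2)$ and $\Delta=\tau-B^2$. These are polynomials of degree at most $6k$, and $\tau\ge0$. By \eqref{eq:pell}, on the curve we have
\begin{equation}\label{eq:diff}
A^2-g\Delta=x^{2k}\big(\sigma_0+\sigma_1g_1+(\lambda-1+\varepsilon)\big).
\end{equation}
The three summands on the right are nonnegative for $0.9\le x\le2$.

Since $g(\zeta_0)<0$, we get $\Delta(\zeta_0)\ge0$. For odd $j$, we have $g(\zeta_j)>0$, so $\Delta(\zeta_j)\le0$. For even $j\ge2$, we have $\Delta(\zeta_j)=\tau(\zeta_j)\ge0$. Thus $(-1)^j\Delta(\zeta_j)\ge0$ for $j=0,\dots,6k+1$. The divided difference of $\Delta$ at these $6k+2$ points is zero, and its weights strictly alternate in sign. Hence every $\Delta(\zeta_j)$ is zero, and $\Delta=0$.

This has two consequences. First, the coefficient of $y^{2k}$ in $\sigma_2$ is $\tau(0)=B(0)^2>0$. Second, by \eqref{eq:diff}, the restriction of $\sigma_1$ vanishes at the $3k+2$ zeros of $A$ found in Step 2. Write $\sigma_1=\sum_i\phi_i^2$. Each $x^k\phi_i(x,x^{-1},x^2)$ is a polynomial of degree at most $3k$ with $3k+2$ zeros, so it is zero. In particular, the coefficient of $y^k$ in $\phi_i$ is zero.

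Finally, take the homogeneous part of degree $2t$ in \eqref{eq:cert}, and evaluate it at $(0,1,z)$. The term $\pi$ contributes nothing, because the quadratic parts of $p_1$ and $p_2$ are divisible by $x$. We obtain
\[
0=\sigma_0^*(z)-(1+z^2)\,\sigma_1^*(z)+(z-z^2)\,\sigma_2^*(z),
\]
where $\sigma_0^*,\sigma_1^*,\sigma_2^*$ come from the parts of $\sigma_0,\sigma_1,\sigma_2$ of degrees $2t,2k,2k$. Here $\sigma_0^*\ge0$. By the two consequences above, $\sigma_2^*(0)>0$ and $\sigma_1^*(z)=O(z^2)$. So the right-hand side is positive for small $z>0$, a contradiction. Together with Step 3, this shows that $\dual_t=1-\varepsilon$ and that this value is not attained. \qed

\begin{thebibliography}{99}

\bibitem{BM} L.~Baldi and B.~Mourrain. Exact moment representation in polynomial optimization. \emph{J. Symbolic Comput.}, 2025. arXiv:2012.14652.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

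\bibitem{BSS} S.~Burgdorf, C.~Scheiderer and M.~Schweighofer. Pure states, nonnegative polynomials and sums of squares. \emph{Comment. Math. Helv.} 87, 2012.

\bibitem{HMS} S.~Halaseh, V.~Magron and M.~Skomra. Duality attainment and strict feasibility of the generalized moment problem and its relaxations. arXiv:2604.15072, 2026.

\bibitem{Hen} D.~Henrion. Solving Stengle's example in rational arithmetic: exact values of the moment-SOS relaxations. arXiv:2512.19141, 2025.

\bibitem{HNY} L.~Huang, J.~Nie and Y.-X.~Yuan. Finite convergence of Moment-SOS relaxations with non-real radical ideals. arXiv:2309.15398, 2023.

\bibitem{JH} C.~Josz and D.~Henrion. Strong duality in Lasserre's hierarchy for polynomial optimization. \emph{Optim. Lett.} 10, 2016.

\bibitem{Las01} J.~B.~Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11, 2001.

\bibitem{Las08} J.~B.~Lasserre. A semidefinite programming approach to the generalized problem of moments. \emph{Math. Program.} 112, 2008.

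\bibitem{Mar} M.~Marshall. Optimization of polynomial functions. \emph{Canad. Math. Bull.} 46, 2003.

\bibitem{Nie} J.~Nie. Polynomial optimization with real varieties. \emph{SIAM J. Optim.} 23, 2013.

\bibitem{Pat} G.~Pataki. Bad semidefinite programs: they all look the same. \emph{SIAM J. Optim.} 27, 2017.

\bibitem{PS} V.~Powers and C.~Scheiderer. The moment problem for non-compact semialgebraic sets. \emph{Adv. Geom.} 1, 2001.

\bibitem{Put} M.~Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.} 42, 1993.

\bibitem{PV} M.~Putinar and F.-H.~Vasilescu. Solving moment problems by dimensional extension. \emph{Ann. of Math.} 149, 1999.

\bibitem{Rez} B.~Reznick. Uniform denominators in Hilbert's seventeenth problem. \emph{Math. Z.} 220, 1995.

\bibitem{Sch05} C.~Scheiderer. Distinguished representations of non-negative polynomials. \emph{J. Algebra} 289, 2005.

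\bibitem{Sch12} C.~Scheiderer. A Positivstellensatz for projective real varieties. \emph{Manuscripta Math.} 138, 2012.

\bibitem{Ste} G.~Stengle. Complexity estimates for the Schm\"udgen Positivstellensatz. \emph{J. Complexity} 12, 1996.

\bibitem{Tac} M.~Tacchi. Convergence of Lasserre's hierarchy: the general case. \emph{Optim. Lett.} 16, 2022.

\end{thebibliography}

\end{document}
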